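# The Memory of Stable Mamba in Measure-Valued Recall: A Product Law for One Layer and a Sum Law for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recall–predict problem, a context is an infinite i.i.d. sample from a mixture of $I$ tagged distributions, and a query asks for a Lipschitz functional of one of them. Under exponential spectral decay, two-layer Mamba was recently shown to attain the minimax exponent, its prediction being an expectation under the invariant law of its state. We determine how much recurrent memory this rate requires. We study contractive models with bounded output and fixed tags. Memory is state dimension times precision, and feedforward size is not charged. For $n$ training examples and $I$ up to a small power of the inverse risk, one Mamba layer without convolution needs $\Theta(I\log n)$ bits. Two layers need $\Theta(I+\log n)$ bits, and no contractive recurrence of any depth improves this order. The one-layer bound rests on a general fact about random products of isometries: if short products take few values, long products are insensitive to some perturbation of the step distribution.

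## 1. Introduction

State-space models are attractive because they compress a long context into a small state. A guarantee for such a model should therefore say how small that state can be.

Anonymous (2026), henceforth the source paper, studies Mamba on contexts that are mixtures of $I$ tagged probability measures. With Mercer eigenvalues $\lambda_j=e^{-\Theta(j^\alpha)}$, it obtains the risk $\exp\{-c(\log n)^{\alpha/(\alpha+1)}\}$ and shows that the exponent is optimal. It does not determine the depth or the state size needed for this rate.

These questions are tied to stability. The infinite-context limit exists because the state contracts. Recall works in the source paper's construction because one register, holding the query, is exempt from contraction. A model whose whole state contracts forgets that query and must be ready for all $I$ of them.

This leads to our question: how much memory does a stable recurrence need to attain the optimal rate, and how does the answer depend on depth? Let $\varepsilon$ be the accuracy and $H=(\log(1/\varepsilon))^{1+1/\alpha}$. This is the order of the metric entropy of the content class, and $H\asymp\log n$ at the optimal rate. For contractive models with bounded output and fixed tags, our contributions are as follows.

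- We prove that one selective layer needs $\Omega(IH)$ bits on an explicit target when $I\le\varepsilon^{-1/20}$, and that this is attained. The bound exceeds the $O(I\log(1/\varepsilon))$ bits needed to list all $I$ answers.
- We construct, for every target and every $I\ge3$, a two-layer model whose expected output has error $\varepsilon$ and which uses $O(I+H)$ bits. Each additional tag costs a constant number of bits, whatever the accuracy.
- We prove that every stable recurrence needs $\Omega(I+H)$ bits on some target. Even a permanent copy of the query leaves a cost of $\Omega(H)$.

## 2. Related Work

**Associative Memory and Recall.** Kawata & Suzuki (2026) introduced measure-valued recall for Transformers. The source paper introduced its Mamba formulation and the invariant-law limit. Neither bounds the state from below. For discrete recall and copying, information arguments show that the state must hold the possible answers (Arora et al., 2024a; Jelassi et al., 2024), and presenting the query first can reduce this cost (Arora et al., 2024b). Huang et al. (2025) and Koren et al. (2026) give one-layer constructions, the latter essentially matching the information bound. In our setting one layer does not meet the information bound.

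**State-Space Models.** Zubić et al. (2026) separate $L$ from $L+4$ layers on function composition, using pointer chasing on ordered tables. Shakerinava et al. (2026) characterize the groups that diagonal models of a given depth can track. Both separations concern order-dependent targets. Ours is tight, separates adjacent depths, and holds on i.i.d. tokens for a target that depends only on their law. Song (2026) studies state size and contraction in long-memory forecasting. Berg et al. (2024) survey finite-memory estimation.

**Random Products and Unbiased Estimation.** The link between short relations in a group and a sector condition appears in the theory of centered random walks (Mathieu, 2006). Deducing finite dimensionality from polynomial growth is the theme of Kleiner (2010), and reducing streaming algorithms to linear statistics is that of Li et al. (2014). Lemma B.1 is a quantitative statement in this spirit. Our construction uses the residual corrections of Keane & O'Brien (1994) and the randomized levels of Rhee & Glynn (2015). The $\Omega(I)$ bound is the usual random-access-code argument (Nayak, 1999).

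## 3. Recall–Predict Task

Fix a compact $X_0\subset\mathbb R^{d_2}$ and distinct tags $v^{(1)},\dots,v^{(I)}$, with $I\ge3$. A token consists of a tag $v^{(\iota)}$ and a content $z\in X_0$. The context, query and target are
$$\nu=\frac1I\sum_{i=1}^I\delta_{v^{(i)}}\otimes\mu_i,\qquad q=v^{(i_\star)},\qquad F_\star(\nu,q)=f_{i_\star}(\mu_{i_\star}).$$
The learner sees $n$ independent pairs $(\nu,q)$, labelled by $F_\star$ plus Gaussian noise. The risk is $\mathcal R(F,F_\star)=\mathbb E(F(\nu,q)-F_\star(\nu,q))^2$. We call the law of $(\nu,q)$ the design.

Throughout, $\varepsilon$ is sufficiently small and
$$\ell=\log(1/\varepsilon),\qquad H=\ell^{1+1/\alpha}.$$
The constants $c,C$ may change from line to line. They and the threshold on $\varepsilon$ depend only on the fixed problem parameters, not on $I$, $\varepsilon$ or $n$.

## 4. Stable Student Models

### 4.1. Mamba Layers

As in the source paper, an S6 layer is
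$$h_t=e^{\Delta(u_t)A}h_{t-1}+\Big(\int_0^{\Delta(u_t)}e^{sA}ds\Big)\mathbf B(u_t)u_t,\qquad o_t=\mathbf C(u_t)^\top h_t.$$
Here $\mathbf B,\mathbf C$ are affine and $\Delta$ is the softplus of an affine function. There is no convolution. A Mamba model places tokenwise ReLU networks before, between and after its layers. It reads $q$, then i.i.d. tokens $X_t\sim\nu$, then $q$ again.

### 4.2. Stability and Memory

Fix a sufficiently large constant $B$.

**Definition 4.1 (Stable predictor).** Let $\kappa\ge2$. An $(m,\kappa)$-stable predictor is a measurable recursion $h_t=\Psi(h_{t-1},X_t)$ on $\mathbb R^m$ with a readout $G(h,q)$, such that:

1. each $\Psi(\cdot,x)$ is $(1-1/\kappa)$-Lipschitz;
2. these maps preserve a closed ball $\mathcal Z$ about the origin, of radius at most $\kappa$, that contains the initial state;
3. on $\mathcal Z$, each $G(\cdot,q)$ is $\kappa$-Lipschitz and bounded by $B$.

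The state has a unique invariant law $\pi_\nu$ (source paper, Proposition 4.2). The prediction and the memory are
$$F(\nu,q)=\int G(h,q)\,d\pi_\nu(h),\qquad \mathrm{mem}=m\log(\kappa/\varepsilon).$$

Rounding the state at every step to an $\varepsilon/\kappa^2$-net of $\mathcal Z$ changes the output by at most $\varepsilon$. The model can therefore be run with $O(\mathrm{mem})$ bits of state.

A Mamba model is stable if its stacked context transition and final readout satisfy Definition 4.1 and $\|\Delta(u)A\|\le\kappa$ in each layer. A *free-query* predictor may additionally use $q$ as an argument of $\Psi$. This describes the source paper's exempt register.

**Definition 4.2 (Commuting predictor).** A stable predictor is commuting if
$$\Psi(h,x)=e^{A[\Delta(x)]}h+g(x),\qquad A[s]=\sum_{l=1}^m s_lA_l,$$
where the $A_l$ commute, $\|A_l\|\le1$, and $\Delta(x)\in[-\kappa,\kappa]^m$.

Every stable one-layer Mamba is commuting. The definition also allows a separate gate for each real or complex diagonal channel, and arbitrary measurable token maps.

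## 5. RKHS Model and Target Class

Let $\sum_j\lambda_je_j(z)e_j(z')$ be the Mercer expansion of a continuous kernel on $X_0$. Write $b_j(\mu)=\int e_j\,d\mu$ and $\|\mu\|_{(\gamma)}^2=\sum_j\lambda_j^{-\gamma}b_j(\mu)^2$.

**Assumption 5.1 (Spectrum, contents and targets).** The $e_j$ are orthonormal in $L^2(X_0)$, and their closed span contains all mean-zero functions. For some $\alpha>0$,
$$ce^{-Cj^\alpha}\le\lambda_j\le Ce^{-cj^\alpha}.$$
Contents lie in the class $\mathcal B$ of probability measures with an $L^2$ density and $\|\mu\|_{(\gamma_b)}\le R_b$, where $\gamma_b>0$. For some $\gamma_f<0$, the class $\mathcal G_\star$ consists of the targets with $|f_i|\le M$ and
$$|f_i(\mu)-f_{i'}(\mu')|\le L\big(\|\mu-\mu'\|_{(\gamma_f)}+\|v^{(i)}-v^{(i')}\|\big).$$

Consequently the densities are bounded in $L^2$, and each $f_i$ is $C$-Lipschitz for the $L^2$ distance $\|\cdot\|_2$ between densities. Since $\lambda_je_j^2$ is bounded by the diagonal of the kernel, for all $d\ge1$ we have
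$$\max_{j\le d}\|e_j\|_\infty\le e^{Cd^\alpha},\qquad \sup_{\mu\in\mathcal B}\sum_{j>d}b_j(\mu)^2\le Ce^{-cd^\alpha}.\tag{1}$$

The lower bounds use a uniform instance of the source paper's structured coefficient model.

**Assumption 5.2 (Uniform design).** The $e_j$ are centered, and $\mu_i$ has density
$$p_0+\sum_j a_j\theta_{ij}e_j,\qquad a_j=a_0\lambda_j^{\gamma_d/2}.$$
Here $p_0$ is a positive density, $a_0>0$, $\gamma_d>\gamma_b$, $\sum_ja_j|e_j|\le p_0/2$, and all these measures belong to $\mathcal B$. The $\theta_{ij}$ are independent and uniform on $[-1,1]$. The index $i_\star$ is independent and uniform.

The cosine basis on $[0,1]$, with $p_0=1$ and small $a_0$, is an example.

Put $D=\lfloor c_D\ell^{1/\alpha}\rfloor$ and $\theta(\mu)=\big((b_j(\mu)-b_j(p_0))/a_j\big)_{j\le D}$. On $\mathcal B$, the norm of $\theta$ and its Lipschitz constant for $\|\cdot\|_{(\gamma_f)}$ are at most $e^{CD^\alpha}$. Choose $c_D$ so that both are at most $\varepsilon^{-1/10}$. Our hard target is
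$$F^\varepsilon(\nu,v^{(i)})=\varepsilon^{3/4}\cos\big(\varepsilon^{-1/2}\|\theta(\mu_i)\|^2\big).\tag{2}$$
Its Lipschitz constant is at most $2\varepsilon^{1/20}$, so it belongs to $\mathcal G_\star$.

## 6. Main Results

Assumption 5.1 is in force throughout.

### 6.1. Upper Bounds for Stable Mamba

**Theorem 6.1 (Upper bounds).** Every $F_\star\in\mathcal G_\star$ is approximated uniformly within $\varepsilon$, with $\kappa\le(I/\varepsilon)^C$, by each of the following:

1. a stable one-layer Mamba with $\mathrm{mem}\le CI\ell^{1/\alpha}\log(I/\varepsilon)$;
2. a free-query predictor with $\mathrm{mem}\le C\ell^{1/\alpha}\log(I/\varepsilon)$;
3. a stable two-layer Mamba with $\mathrm{mem}\le C(I+H)$.

The first two parts adapt the source paper's averaging construction. In the third, the first layer turns the random tags into a clock with a nearly uniform phase. The second layer stores a coarse sketch of every content and finer sketches of a few contents selected by that phase. The expectation in Definition 4.1 combines these levels.

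### 6.2. Lower Bound for One-Layer Mamba

**Theorem 6.2 (Product lower bound).** Under Assumption 5.2, every commuting predictor with $\mathcal R(F,F^\varepsilon)\le\varepsilon^2$ satisfies
$$\mathrm{mem}\ge c\min\{I,\varepsilon^{-1/20}\}\,H.$$

Thus, for $I\le\varepsilon^{-1/20}$ and $\kappa$ polynomial in $1/\varepsilon$, one layer needs $\Omega(ID)$ coordinates. Selective gates save at most a constant factor over keeping a moving average of every relevant coefficient of every content.

The theorem bounds the bias, so it also applies to models that are accurate on a single run. A depth separation persists under that stronger requirement.

**Proposition 6.3 (Single-run accuracy).** For the target (2), there is a stable two-layer Mamba with $m\le I+D+3$ and $\kappa\le(I/\varepsilon)^C$ such that, for all admissible $(\nu,q)$,
$$\int\big(G(h,q)-F^\varepsilon(\nu,q)\big)^2d\pi_\nu(h)\le\varepsilon^2.$$

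### 6.3. Architecture-Independent Lower Bound

**Theorem 6.4 (Sum lower bound).** Under Assumption 5.2, there is $F_\star\in\mathcal G_\star$ for which every stable predictor with $\mathcal R(F,F_\star)\le\varepsilon^2$ has $\mathrm{mem}\ge c(I+H)$. For free-query predictors the same statement holds with $cH$.

**Corollary 6.5 (Memory at the minimax exponent).** Let $\varepsilon_n=\exp\{-c_0(\log n)^{\alpha/(\alpha+1)}\}$, with $c_0>0$ fixed and sufficiently small. Let $n$ be large and $3\le I\le\varepsilon_n^{-1/20}$. Under Assumption 5.2, the least memory budget with which an estimator achieves $\sup_{F_\star}\mathbb E\,\mathcal R(\widehat F_n,F_\star)\le\varepsilon_n^2$ is as follows.

| Model class | Memory |
|---|---|
| Stable one-layer Mamba | $\Theta(I\log n)$ |
| Stable two-layer Mamba | $\Theta(I+\log n)$ |
| All stable predictors | $\Theta(I+\log n)$ |
| Free-query predictors | $\Theta(\log n)$ |

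The two middle rows hold for all $3\le I\le\sqrt n$. Empirical risk minimization attains the upper bounds under every design.

## 7. Conclusion

We determined, up to constants, the recurrent memory needed for measure-valued recall at the minimax exponent. In the range of Corollary 6.5, a second layer replaces the product of $I$ and $\log n$ by their sum. Further depth gives no gain, and a permanent query register removes only the additive term $I$.

The results concern the recurrent state. The feedforward networks in our constructions can be exponentially large in $I+H$. Theorem 6.1(3) also uses a pair of complex eigenvalues and relies on the averaged output. Two questions remain open: the one-layer cost for larger $I$, and the two-layer cost of single-run accuracy for general targets.

## A. Proofs of Theorem 6.1 and Proposition 6.3

Here "polynomial" means at most $(I/\varepsilon)^C$. For Theorem 6.1 it suffices to obtain error $C\varepsilon$ and then rescale $\varepsilon$.

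### A.1. Realization by stable layers

**Lemma A.1.** Let $Q\ge I$, and consider
$$h^{(1)}_t=\rho_1Oh^{(1)}_{t-1}+Wu(X_t),\qquad h^{(2)}_t=\rho_2h^{(2)}_{t-1}+g\big(h^{(1)}_t,u(X_t)\big),$$
with outputs $G_i(h^{(1)},h^{(2)})\in[-B,B]$. Here $O$ is the identity or a plane rotation, $1/Q\le\rho_l\le1-1/Q$, and $u,g,G_i$ are ReLU networks. Suppose that $\|W\|$, $\sup\|u\|$, $\sup\|g\|$ and the Lipschitz constants of $g,G_i$ are at most $Q$.

Then a stable two-layer Mamba, with one extra coordinate per layer and $\kappa\le Q^C$, has the same stationary output laws. The analogous statement holds for one layer.

*Proof.* Take $\Delta\equiv1$ and constant $\mathbf B$. For $A=\log(\rho O)$, the matrix $\int_0^1e^{sA}ds$ is invertible, so every linear input map is available.

Add to each layer a coordinate $h_0\leftarrow(h_0+1)/2$, which equals $1$ in stationarity. As $\mathbf C$ is affine, the layer can output $(h,h_0u)$, passing on both its state and its input. Let the first network emit a one-hot code of $q$ on query tokens, and let the second network also forward its input. At the closing query, the last network can undo the last step of each layer by a linear map of norm $Q^C$. It then selects $G_i$ using the code and clips to $[-B,B]$.

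Finally, divide the second state by a power of $Q$ large enough that its update is $1/(2Q)$-Lipschitz in the first state. The stacked map is then $(1-1/(2Q))$-Lipschitz. It moves the origin by at most $Q^C$, so it preserves a ball of radius $Q^C$. On that ball the readout is $Q^C$-Lipschitz. ∎

On a compact set, a $\Lambda$-Lipschitz function $f$ is uniformly approximated by $\min_a\{f(a)+\Lambda\|\cdot-a\|_1\}$, with $a$ ranging over a fine net. This is a ReLU network with Lipschitz constant at most $\Lambda\sqrt{\dim}$, and it can be clipped. Continuous token maps, which need no Lipschitz bound, can also be approximated uniformly. We use these facts whenever an arbitrarily small error is harmless.

### A.2. Moving averages

*Proof of Theorem 6.1(1) and (2).* By (1), choose $d\le C\ell^{1/\alpha}$ so that the coefficient tails beyond $d$ have norm at most $\varepsilon$. For $i\le I$ and $j\le d$, use
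$$h_{ij}\leftarrow\rho h_{ij}+(1-\rho)I\,\mathbf 1\{\iota=i\}e_j(z).$$
The stationary mean is $b_j(\mu_i)$ and the variance is at most $(1-\rho)I^2\varepsilon^{-C}$. A polynomial value of $1/(1-\rho)$ gives $\mathbb E\|h_i-b_{\le d}(\mu_i)\|\le\varepsilon$.

As in the source paper's Lemma C.1, read out $\inf_{\mu\in\mathcal B}\{f_i(\mu)+C\|h_i-b_{\le d}(\mu)\|\}$, clipped to $[-M,M]$. This is $C$-Lipschitz, and at $h_i=b_{\le d}(\mu_i)$ it is within $C\varepsilon$ of $f_i(\mu_i)$. Lemma A.1 gives part 1. For part 2, keep only the row $i=i_\star$. ∎

*Proof of Proposition 6.3.* Let $\varphi_j=(e_j-b_j(p_0))/a_j$ for $j\le D$, so that $\int\varphi\,d\mu=\theta(\mu)$. Put $u_t=(\iota_t,\varphi(z_t))$ and $h_t^{(1)}=\rho_1h^{(1)}_{t-1}+u_t$. Then $(h^{(1)}_t-u_t)/\rho_1$ recovers $u_{t-1}$ with error $O(\rho_1\sup\|u\|)$.

The quantity
$$U_{t,i}=I^2(1-|\iota_t-i|)_+(1-|\iota_{t-1}-i|)_+\,\varphi(z_t)\cdot\varphi(z_{t-1})$$
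has mean $\|\theta(\mu_i)\|^2$. Its size and its Lipschitz constant in $(u_t,u_{t-1})$ are polynomial. For a polynomial $1/\rho_1$, the middle network therefore computes it within $\varepsilon^2$.

Let the second layer keep its $I$ moving averages. The sequence $(U_{t,i})_t$ is $1$-dependent, so its moving average has variance at most $C(1-\rho_2)\sup|U|^2$. A polynomial $1/(1-\rho_2)$ makes the total root mean square error $O(\varepsilon^2)$. Apply $y\mapsto\varepsilon^{3/4}\cos(\varepsilon^{-1/2}y)$ to the queried average and use Lemma A.1. ∎

### A.3. An additive statistic with $O(I+H)$ bits

**Lemma A.2.** Fix a target. There are polynomial integers $J_*,T$ such that each seed $s\in\{0,\dots,J_*-1\}$ has an integer-vector statistic
$$S_s=\sum_{t=0}^{T-1}g_{s,t}(X_t),$$
with measurable integer-vector summands, satisfying the following. Its entries are polynomially bounded, and it takes at most $e^{C(I+H)}$ values. There are decoders $\gamma_{s,i}$, bounded by a constant, such that for all $i$ and all admissible $\nu$,
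$$\Big|\frac1{J_*}\sum_s\mathbb E\,\gamma_{s,i}(S_s)-f_i(\mu_i)\Big|\le\varepsilon.$$

*Proof.* **Sketches.** For an integer $R\ge2$, put $D_R=\lceil C(\log R)^{1/\alpha}\rceil$ and $T_R=R^{c_1}$, where $c_1$ is a large fixed integer. Define
$$S_{i,R}=\Big(\sum_{t<IT_R}\mathbf 1\{\iota_t=i\}\lfloor T_Re_j(z_t)\rfloor\Big)_{j\le D_R}.$$
By (1), coordinate $j$ of $S_{i,R}/T_R^2$ estimates $b_j(\mu_i)$ with bias at most $1/T_R$ and variance at most $R^C/T_R$. Let $\widehat\mu_{i,R}\in\mathcal B$ minimize, up to $1/R$, the distance of its first $D_R$ coefficients to this vector. For large $c_1$,
$$\mathbb E\|\widehat\mu_{i,R}-\mu_i\|_2\le C/R.$$

The law of the sketch depends only on $\mu_i$. It uses $T_R$ contents on average. By coupling, changing $\mu_i$ to $\mu_i'$ moves this law by at most $CT_R\|\mu_i-\mu_i'\|_2$ in total variation. Hence $(\mathsf E_Rf)(\mu_i)=\mathbb Ef(\widehat\mu_{i,R})$ satisfies, for a constant $C_1\ge1$,
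$$\|f-\mathsf E_Rf\|_\infty\le C_1\operatorname{Lip}(f)/R,\qquad \operatorname{Lip}(\mathsf E_Rf)\le C_1R^{c_1}\|f\|_\infty.$$

**Residuals.** Put $R_k=2^{\beta^k}$ for a large fixed integer $\beta$. Define
$$f_{i,0}=f_i,\qquad f_{i,k+1}=f_{i,k}-\mathsf E_{R_k}f_{i,k}.$$
Let the constant $\Lambda$ bound $\|f_i\|_\infty$ and $\operatorname{Lip}(f_i)$. By induction,
$$\operatorname{Lip}(f_{i,k})\le\Lambda R_k^{1/2},\qquad \|f_{i,k+1}\|_\infty\le C_1\Lambda R_k^{-1/2}.\tag{3}$$
Indeed, the first bound implies the second. Since $\|f_{i,k}\|_\infty\le C_1\Lambda$, the next Lipschitz constant is at most $\Lambda R_k^{1/2}+C_1^2\Lambda R_k^{c_1}\le\Lambda R_k^{\beta/2}$.

Stop at the first $k_*$ with $C_1\Lambda R_{k_*}^{-1/2}\le\varepsilon$. Then $\log R_{k_*}\le C\ell$.

**Subsampling.** Let $J=\lceil2\beta^{1+1/\alpha}\rceil$, $J_*=J^{k_*}$ and $T=IT_{R_{k_*}}$. The statistic $S_s$ lists $S_{i,R_k}$ for all $k\le k_*$ and all $i\equiv s\pmod{J^k}$. Set
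$$\gamma_{s,i}=\sum_{k\le k_*}J^k\,\mathbf 1\{i\equiv s\ (\mathrm{mod}\ J^k)\}\,f_{i,k}(\widehat\mu_{i,R_k}).$$
By (3), this is bounded by a constant independent of $I$ and $\varepsilon$. We take $B$ at least this constant and at least $M$. The mean over the seed and the tokens telescopes to $f_i-f_{i,k_*+1}$, which gives the required accuracy.

**Counting.** Level $k$ has at most $d_k=D_{R_k}\lceil I/J^k\rceil$ entries. Each token contributes to at most one tag, so the $\ell_1$ norm of this level is at most $ID_{R_k}R_k^C$. Since $J^k\le R_k^C$, this is at most $d_kR_k^{C'}$.

An $\ell_1$ ball of radius $dr$ in $\mathbb Z^d$, with $r\ge1$, has at most $(Cr)^d$ points. The logarithm of the number of values is therefore at most
$$C\sum_{k\le k_*}d_k\log R_k\le C\sum_{k\le k_*}\big(IJ^{-k}+1\big)\beta^{k(1+1/\alpha)}\le C(I+H).\qquad∎$$

### A.4. Proof of Theorem 6.1(3)

**Packing.** Choose a polynomial prime $p\ge I/\varepsilon$ that exceeds twice the absolute value of every entry of $S_s$. A random linear map into $\mathbb F_p^{m_2}$ identifies two given values with probability $p^{-m_2}$. Thus, for some
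$$m_2\le1+C(I+H)/\log p,$$
each seed has a linear map that is injective on the values of $S_s$. Let $\bar g_{s,t}\in\{0,\dots,p-1\}^{m_2}$ be the image of $g_{s,t}$. The integer sum $\bar S_s=\sum_t\bar g_{s,t}(X_t)$ determines $S_s$.

Replace each $\bar g_{s,t}$ by a ReLU network with values in $[0,p]^{m_2}$ that agrees with it except with probability $\varepsilon/T$, under every admissible $\nu$. To do so, apply Lusin's theorem, approximate uniformly within $1/4$, and round by a piecewise linear map. The exceptional probability is uniformly small because the densities are bounded in $L^2$.

**The clock.** Put $\tau=\lceil T/\varepsilon\rceil$ and $P=J_*\tau$. The first layer is the planar recursion
$$\zeta_t=\rho_1e^{2\pi\mathrm i/P}\zeta_{t-1}+e^{2\pi\mathrm i\iota_t/I},\qquad \sigma^2:=(1-\rho_1^2)^{-1}.$$
Divide the plane into $P$ equal sectors, indexed by $u\in\mathbb Z_P$. Let $d_u(\zeta)$ be the smaller of the inward signed distances to the two lines bounding sector $u$. It is $1$-Lipschitz, piecewise linear, and positive exactly inside that sector. For every token,
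$$d_{u+1}(\zeta_t)\ge\rho_1d_u(\zeta_{t-1})-1.\tag{4}$$

We use the following theorem of Bentkus (2005). If independent centered vectors $Y_j\in\mathbb R^2$ have a sum with identity covariance, then on every convex set the law of that sum is within $C\sum_j\mathbb E\|Y_j\|^3$ of the standard Gaussian.

Since $I\ge3$, our increments are centered and isotropic. The set $\{d_u\ge6\tau\}$ is closed and convex, and it omits from its sector only parts of two strips of width $6\tau$. Apply the theorem to partial sums of the stationary series and pass to the limit. With $\sigma=C'P\tau/\varepsilon$, this gives
$$\mathbb P\{d_u(\zeta)\ge6\tau\}\ge\frac1P-\frac{C\tau}\sigma\ge\frac{1-\varepsilon}P.\tag{5}$$

Let $\chi_u$ be $d_u$ clipped to $[0,1]$. Consider the stationary process, read at time $0$, and apply (5) at time $-2\tau$. Since $\rho_1^{2\tau}\ge1/2$, inequality (4) shows that with probability at least $1-\varepsilon$ the vector $(\chi_u(\zeta_t))_u$ is one-hot throughout $[-2\tau,0]$, and its index advances by one at each step. Call this index the phase. It is within $\varepsilon$ of uniform in total variation. It is determined by $\zeta_{-2\tau}$, so it is independent of all later tokens.

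**Accumulation.** Define $\rho_2$ by $\rho_2^{\tau-T}=1/(8p\tau)$. Then $1-\rho_2\ge1/\tau$ and $\rho_2^{-\tau}\le(8p\tau)^2$. The second layer is
$$y\leftarrow\rho_2y+\sum_s\sum_{t<T}\Big(\rho_2^{\,t}\bar g_{s,t}(x)-p\big(1-\chi_{s\tau+t}(\zeta)\big)\Big)_+,$$
with the added term clipped coordinatewise to $[0,p]$. The first network computes all the $\bar g_{s,t}(x)$, so the middle network has a polynomial Lipschitz constant.

At phase $s\tau+t$, the layer adds $\rho_2^t\bar g_{s,t}(x)$ if $t<T$, and nothing if $T\le t<\tau$. In stationarity $\|y\|_\infty\le p\tau$, so each idle stretch ends with $\|y\|_\infty\le1/8$. Therefore, except with probability $C\varepsilon$, the final phase $s\tau+t$ has $t\ge T$ and
$$\|\rho_2^{-t}y-\bar S_s\|_\infty\le1/8,$$
where $\bar S_s$ is computed from $T$ tokens independent of the phase.

**Readout.** Sum, over all $s$, all $T\le t<\tau$ and all possible values $\bar S$ of $\bar S_s$, the terms
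$$\gamma_{s,i}(S)\,\min\Big\{\chi_{s\tau+t}(\zeta),\ \big(2-8\|\rho_2^{-t}y-\bar S\|_\infty\big)_+\Big\},$$
where $S$ is decoded from $\bar S$. At most one term is nonzero at any point. The sum is thus a ReLU network bounded by $B$, with a polynomial Lipschitz constant. By Lemma A.2, its expectation is within $C\varepsilon$ of $f_i(\mu_i)$.

Lemma A.1 gives a stable model with $m=m_2+4$ and polynomial $\kappa$. Its memory is at most $C(I+H+\log(I/\varepsilon))\le C'(I+H)$. ∎

## B. Proof of Theorem 6.2

### B.1. An insensitive direction for random isometries

**Lemma B.1.** Let $x\mapsto V(x)$ be a measurable map taking finitely many values among the linear isometries of a complex Hilbert space. Let $\nu_0$ be a probability measure, and put
$$\mathcal E(\phi)=\int\|V(x)\phi-\phi\|^2d\nu_0(x).$$
Let $\omega_w(x)$ be real, measurable in $x$, linear in $w\in\mathbb R^N$, and bounded in absolute value by $\|w\|$. Fix $\delta>0$ and an integer $k\ge2$.

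Suppose that among any $k^N$ words of length at most $Nk$ in the $V(x)$, two are within $\delta$ in operator norm. Then there is a unit vector $w$ such that, for all unit vectors $\phi$,
$$\Big|\int\omega_w(x)\operatorname{Im}\langle\phi,V(x)\phi\rangle\,d\nu_0(x)\Big|\le K\big(\mathcal E(\phi)+\delta\big),\qquad K=2N^4k^2.\tag{6}$$

*Proof.* **Approximate additivity.** Let $U_1,\dots,U_r$ be isometries, let $\phi$ be a unit vector, and put $d_j=\|U_j\phi-\phi\|$. Then
$$\Big|\langle\phi,(U_1\cdots U_r-1)\phi\rangle-\sum_j\langle\phi,(U_j-1)\phi\rangle\Big|\le\sum_{i<j}d_id_j\le\frac r2\sum_jd_j^2.\tag{7}$$
This follows by induction from $UU'-1=(U-1)+(U'-1)+(U-1)(U'-1)$, using $\|U^*\phi-\phi\|\le\|U\phi-\phi\|$ and $\|U_1\cdots U_j\phi-\phi\|\le\sum_{i\le j}d_i$.

**Witnesses.** Suppose the conclusion fails. Define
$$y_\phi(x)=\frac{\operatorname{Im}\langle\phi,V(x)\phi\rangle}{\mathcal E(\phi)+\delta},\qquad \xi_\phi\cdot w=\int\omega_wy_\phi\,d\nu_0.$$
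Every unit $w$ has a witness $\phi$ with $|\xi_\phi\cdot w|>K$. By compactness, finitely many witnesses suffice, and their vectors $\xi_\phi$ span $\mathbb R^N$.

Among them choose $\phi_1,\dots,\phi_N$ maximizing $|\det\Xi|$, where $\Xi$ has rows $\xi_{\phi_l}$. By Cramer's rule, every vector in the finite family is a combination of these rows with coefficients in $[-1,1]$. Hence $\|\Xi w\|_1>K$ for all unit $w$, and the least singular value of $\Xi$ exceeds $K/\sqrt N$.

Put $y=(y_{\phi_l})_{l\le N}$ and
$$E(x)=N+\sum_{l\le N}\frac{\|V(x)\phi_l-\phi_l\|^2}{\mathcal E(\phi_l)+\delta},\qquad\text{so that}\quad\int E\,d\nu_0\le2N.$$
For every unit $z\in\mathbb R^N$,
$$\int|z\cdot y|\,d\nu_0\ge\|\Xi^\top z\|>K/\sqrt N\ge(Nk)^2\int E\,d\nu_0.$$
So for every proper subspace $Y\subset\mathbb R^N$, taking $z\perp Y$ shows that some token satisfies
$$\operatorname{dist}(y(x),Y)>(Nk)^2E(x).\tag{8}$$

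**Separated words.** Choose $x_1,\dots,x_N$ successively. At step $j$, minimize $E$ among the tokens that satisfy (8) for $Y=\operatorname{span}\{y(x_i):i<j\}$. The minimum exists because $E$ takes finitely many values. The eligible set shrinks with $j$, so
$$E(x_1)\le\dots\le E(x_N).$$

Consider the $k^N$ words $V(x_N)^{r_N}\cdots V(x_1)^{r_1}$ with $0\le r_i<k$. By hypothesis, two of them, with exponents $r\ne r'$, are within $\delta$. Let $j$ be the largest index with $r_j\ne r_j'$. Cancel the common left factors with indices above $j$. They are isometries, so the distance is unchanged, and every remaining letter has $E\le E(x_j)$.

Apply (7) to both words with $\phi_l$, take imaginary parts, divide by $\mathcal E(\phi_l)+\delta$, and sum over $l$. We obtain
$$\Big\|\sum_{i\le j}(r_i-r_i')y(x_i)\Big\|_1\le N+(Nk)^2\big(E(x_j)-N\big)\le(Nk)^2E(x_j).$$
Since $|r_j-r_j'|\ge1$, this contradicts (8). ∎

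### B.2. Representing one layer by isometries

Fix a predictor as in Theorem 6.2. Put $k=\lfloor\varepsilon^{-1/20}\rfloor$, $Q=\kappa/\varepsilon$ and $\mathsf b=\mathrm{mem}=m\log Q$.

By Markov's inequality, we can select $I'=\min\{\lceil I/2\rceil,k\}$ tags, each with conditional risk at most $2\varepsilon^2$. Let $N=I'D$. We assume
$$\mathsf b\le c_2N\ell\tag{9}$$
for a small constant $c_2$, and derive a contradiction. This will prove the theorem. Note that $m\le N$ and $Nk\le Q$.

Extend each $G(\cdot,q)$ from $\mathcal Z$ to a $\kappa$-Lipschitz function on $\mathbb R^m$, bounded by $B$ and supported in the ball of radius $\kappa+B$.

Round the coordinates of $\Delta(x)$ and $g(x)$ toward zero to multiples of $Q^{-10}$. By commutativity, each transition matrix changes by at most $2Q^{-9}$, so its norm is at most $1-1/(2\kappa)$. Coupled stationary states differ by at most $6\kappa^2Q^{-9}$, and outputs by at most $\varepsilon$. From now on $\Delta$ and $g$ denote the rounded maps.

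Starting from $(0,0)$, define
$$s_t=s_{t-1}+\Delta(X_t),\qquad y_t=y_{t-1}+e^{A[s_{t-1}]}g(X_t).\tag{10}$$
This is the recursion unrolled backward in time. Thus $y_\infty$ has the stationary law of the rounded model, and
$$\|y_t\|\le2\kappa^2,\qquad\|y_\infty-y_t\|\le2\kappa^2\big(1-1/(2\kappa)\big)^t.$$

Let $\Sigma$ be the additive monoid generated by the values of $\Delta$. For $s\in\Sigma$ we have $\|e^{A[s]}\|\le1$. Let $\mathcal H$ consist of the functions in $L^2(\Sigma\times\mathbb R^m)$, for counting measure times Lebesgue measure, whose Fourier transforms in $y$ are supported in $[-Q^3,Q^3]^m$. A step of (10) acts on $\mathcal H$ by the isometry
$$(V(x)\phi)\big(s+\Delta(x),y\big)=\phi\big(s,y-e^{A[s]}g(x)\big),$$
with value zero outside $\Sigma+\Delta(x)$.

A word $V(x_t)\cdots V(x_1)$ has the same form, with $(s_t,y_t)$ in place of $(\Delta(x),g(x))$. By the frequency restriction, two words with the same $s_t$ are within $Q^4\|y_t-y_t'\|$ in operator norm. For $t\le Nk$, there are at most $(3Q^{12})^m$ values of $s_t$. These words therefore fall into $Q^{Cm}=e^{C\mathsf b}$ classes of diameter at most $\delta:=Q^{-3}$. For small $c_2$, (9) gives $e^{C\mathsf b}<k^N$, so the hypothesis of Lemma B.1 holds.

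Next we express the prediction through $V$. The density proportional to $(\sin(y/4)/y)^4$ has finite variance and Fourier support in $[-1,1]$. Let $Y$ have independent coordinates with this law, scaled by $Q^{-3}$. Let $\phi_0\in\mathcal H$ be the density of $(0,Y)$. Put $T=Q^3$ and
$$\Gamma_q(s,y)=G(y,q)\mathbf 1\{\|s\|_\infty\le2T\kappa\},\qquad \mathcal L_\nu=\int(V(x)-1)\,d\nu(x),$$
$$\widetilde F(\nu,q)=\big\langle\Gamma_q,e^{T\mathcal L_\nu}\phi_0\big\rangle_{L^2}.$$

This is $\mathbb E\,\Gamma_q(s_t,y_t+Y)$ at an independent Poisson time $t$ of mean $T$. Stopping at that time changes the output by at most $2\kappa^3e^{-T/(2\kappa)}$. The cutoff in $s$ costs at most $B/T$, by Chebyshev's inequality. Adding $Y$ costs at most $C\kappa\sqrt m/Q^3$. Together with the rounding, this gives
$$|\widetilde F-F|\le4\varepsilon.\tag{11}$$
The support of $\Gamma_q$ and the formula for $\phi_0$ also give $\|\Gamma_q\|\,\|\phi_0\|\le e^{C\mathsf b}$.

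### B.3. Polynomial approximation along a line

Let $\nu_0$ be the context in which every content has density $p_0$. Every context in the design satisfies $\nu\ge\nu_0/2$. Index $w\in\mathbb R^N$ by the selected tags $i$ and by $j\le D$, and set
$$\omega_w(v^{(i)},z)=\sum_{j\le D}w_{ij}a_je_j(z)/p_0(z),$$
with value zero on other tags. Then $|\omega_w|\le\|w\|$. Replacing $\theta$ by $\theta+tw$ replaces $\nu$ by $\nu_t=\nu+t\omega_w\nu_0$.

Take the unit vector $w$ from Lemma B.1. It does not depend on $\nu$. For an isometry, $\operatorname{Re}\langle\phi,(V-1)\phi\rangle=-\frac12\|V\phi-\phi\|^2$. So for every unit $\phi$ and every *complex* $t$ with $|t|\le1/(8K)$, inequality (6) yields
$$\operatorname{Re}\langle\phi,\mathcal L_{\nu_t}\phi\rangle\le-\tfrac14\mathcal E(\phi)+|t|\Big(\tfrac12\mathcal E(\phi)+K\big(\mathcal E(\phi)+\delta\big)\Big)\le\delta.$$
Differentiating $\|e^{u\mathcal L_{\nu_t}}\phi\|^2$ in $u$ gives $\|e^{T\mathcal L_{\nu_t}}\|\le e^{T\delta}=e$.

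The entire function $t\mapsto\widetilde F(\nu_t,q)$ is thus bounded by $e^{C\mathsf b}$ on this disc. Put $t_0=1/(16K)$. By Cauchy's estimates and $\mathsf b\ge\ell$, a Taylor polynomial of degree at most $C\mathsf b\le CN\ell$ approximates it within $\varepsilon$ on $[0,t_0]$.

By (11), whenever the segment stays in the support of the design, $F(\nu_t,q)$ is within $5\varepsilon$ of a real polynomial of degree at most $CN\ell$ on $[0,t_0]$.

### B.4. Oscillation of the target

Choose $(i,j)$ with $|w_{ij}|\ge N^{-1/2}$, and fix $q=v^{(i)}$. Write $\theta_i,w_i\in\mathbb R^D$ for the corresponding blocks. Let $\mathcal A$ be the event that all $N$ selected coefficients lie in $[-1+t_0,1-t_0]$ and
$$|\theta_i\cdot w_i|\ge1/(4\sqrt N).$$
The first condition fails with probability at most $Nt_0\le1/4$. The density of $\theta_i\cdot w_i$ is at most $\sqrt N/2$, so the second fails with probability at most $1/4$. Thus $\mathbb P(\mathcal A)\ge1/2$.

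On $\mathcal A$, consider the phase $\psi(t)=\varepsilon^{-1/2}\|\theta_i+tw_i\|^2$ of the target. Since $t_0\le1/(12\sqrt N)$, on $[0,t_0]$ the quantity $|\psi'|$ is at least $1/(3\sqrt{N\varepsilon})$ and varies by at most a factor of two. The target therefore completes at least
$$c\,\varepsilon^{-1/2}N^{-9/2}k^{-2}$$
periods. This is more than twice the degree of the polynomial, because
$$N^{11/2}k^2\ell\le\varepsilon^{-3/8}\ell^C=o(\varepsilon^{-1/2}).$$

On at least half of these periods the polynomial does not change sign. On one third of the phase range of each such period, the target has the opposite sign and magnitude at least $\varepsilon^{3/4}/2$. Writing $\mathrm{err}=F-F^\varepsilon$ for the query $q$, we conclude that on $\mathcal A$,
$$\frac1{t_0}\int_0^{t_0}\mathrm{err}(\theta+tw)^2\,dt\ge c\varepsilon^{3/2}.$$

For each $t\in[0,t_0]$, translation by $tw$ maps $\mathcal A$ into the coefficient cube and preserves the uniform measure. Hence $\mathbb E[\mathbf 1_{\mathcal A}\,\mathrm{err}(\theta+tw)^2]$ is at most the conditional risk of tag $i$. This gives $c\varepsilon^{3/2}/2\le2\varepsilon^2$, which is false for small $\varepsilon$. So (9) fails, and $\mathsf b\ge cI'H$. ∎

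## C. Proof of Theorem 6.4

We prove the bounds $cI$ and $cH$ separately, and then take the target that gives the larger one.

### C.1. The number of tags

Take $f_i(\mu)=c_3\theta(\mu)_1$, with a fixed $c_3>0$ small enough that the target is admissible. Draw $\nu$ from the design and $h\sim\pi_\nu$. Round $h$ to a point $\widehat h$ of an $\varepsilon/\kappa$-net of $\mathcal Z$ with at most $(3\kappa^2/\varepsilon)^m$ points. The risk bound gives
$$\frac1I\sum_i\mathbb E\big[G(\widehat h,v^{(i)})\,\theta_{i1}\big]\ge\frac{c_3}3-2\varepsilon.$$

Each expectation would vanish if $\widehat h$ and $\theta_{i1}$ were independent. By Pinsker's inequality it is at most $B\sqrt{2\,\mathsf I(\theta_{i1};\widehat h)}$, where $\mathsf I$ is mutual information. Cauchy–Schwarz and the independence of the $\theta_{i1}$ now give
$$cI\le\sum_i\mathsf I(\theta_{i1};\widehat h)\le m\log(3\kappa^2/\varepsilon)\le C\,\mathrm{mem}.$$

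### C.2. The metric entropy

Here we allow free-query predictors. Let $k=\lfloor\varepsilon^{-1/20}\rfloor$ and divide $[-1,1]^D$ into $k^D$ equal cells. For each cell $u$, take a $CkD$-Lipschitz function $\psi_u:\mathbb R^D\to[0,1]$ that is supported in the cell and equals $1$ on half its volume. The functions
$$f_\sigma(\mu)=\varepsilon^{3/4}\sum_u\sigma_u\psi_u(\theta(\mu)),\qquad\sigma\in\{0,1\}^{k^D},$$
define admissible targets. By the Varshamov–Gilbert bound, $2^{k^D/8}$ of them are pairwise at distance at least $\varepsilon^{3/4}/4$ in $L^2$ of the uniform measure on the cube.

Suppose that each has a predictor with risk at most $\varepsilon^2$ and memory at most $\mathsf b$. For each predictor, fix a query $v^{(i)}$ and all coefficients except $\theta=(\theta_{ij})_{j\le D}$, so that the conditional risk is still at most $\varepsilon^2$.

Round the state at every step to an $\varepsilon/\kappa^2$-net, and stop after $T=\lceil\kappa\log(2\kappa^2/\varepsilon)\rceil$ steps. This changes the prediction by at most $2\varepsilon$. The resulting chain has $S\le e^{C\mathsf b}$ states. Its transition matrix is linear in $\nu$, hence affine in $\theta$. Its expected output is therefore
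$$\Big[\Big(P_0+\sum_{j\le D}\theta_jP_j\Big)^{T}\gamma\Big]_1,$$
where the exponent is a matrix power, state $1$ is initial, the $P_j$ have entries in $[-1,1]$, and $\gamma\in[-B,B]^S$.

The quantities $S$, $T$, $D$ and $1/\varepsilon$ are all at most $e^{C\mathsf b}$. Group the chains by $(S,T)$ and by the entries of the $P_j$ and $\gamma$, rounded to precision $e^{-C'\mathsf b}$. There are at most $\exp(e^{C\mathsf b})$ groups. The transition matrices are stochastic on the whole cube, so for large $C'$, telescoping their powers shows that outputs in one group differ by at most $\varepsilon$.

Two targets whose chains share a group are then within $7\varepsilon<\varepsilon^{3/4}/4$ of each other, which is impossible. Hence $k^D\le e^{C\mathsf b}$, and $\mathsf b\ge cD\log k\ge cH$. ∎

## D. Proof of Corollary 6.5

At $\varepsilon=\varepsilon_n$ we have $H=c_0^{1+1/\alpha}\log n$. If an estimator has expected risk at most $\varepsilon_n^2$ for a target, then some predictor in its range has risk at most $\varepsilon_n^2$ for that target. Theorems 6.2 and 6.4 give the lower bounds.

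For the upper bounds, let $\eta$ be a small constant multiple of $\varepsilon_n$. By (1), $\mathcal B$ has an $\eta$-net in $L^2$ with at most $e^{CH}$ points. Rounding the values of the $f_i$ on this net shows that $\mathcal G_\star$ has a uniform $C\eta$-net of log-cardinality at most $Ie^{CH}$. For small $c_0$ and $I\le\sqrt n$, this is at most $n^{3/4}$.

Apply Theorem 6.1 with accuracy $\eta$ to each member of the net, and let $\mathcal H_n$ be the resulting finite class. Its members have the memory stated in the corollary. For a finite, uniformly bounded class, a bounded target and Gaussian noise, least squares satisfies (Schmidt-Hieber, 2020, Lemma 4)
$$\mathbb E\,\mathcal R(\widehat F_n,F_\star)\le C\Big(\min_{F\in\mathcal H_n}\mathcal R(F,F_\star)+\frac{1+\log|\mathcal H_n|}n\Big).$$
The right-hand side is at most $C(\eta^2+n^{-1/4})\le\varepsilon_n^2$ for large $n$, under every design. ∎
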